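# Community detection from smoothed degree-corrected networks: three phases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Communities in a sparse dynamic network are often estimated after averaging its adjacency matrices over a time window. When node degrees vary in time, the average of degree-corrected block models is no longer such a model. We ask how far the degrees may move inside the window before the smoothed network stops revealing the communities. The answer depends on the smallest cosine $\gamma$ between the activity curves of two nodes, and on two explicit critical values $\gamma_w\le\gamma_s$ of the connectivity matrix. Let $N$ be the baseline degree accumulated over the window. For $\gamma>\gamma_s$ the minimax misclassification rate is exponentially small in $N$, and we find its exact exponent. For $\gamma\le\gamma_w$ no estimator is uniformly consistent. With three or more communities there can be a phase in between. There, for $N$ at most the number of nodes, the rate is $1/N$ up to a logarithm, and exact recovery is impossible however long the window. In this phase polynomial time achieves the rate $N^{-1/2+\delta}$ when $N$ grows polynomially. The exponent $1/2$ cannot be improved in general under the planted clique hypothesis.

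**Keywords:** Dynamic network, Community detection, Kernel smoothing, Minimax rate, Computational gap.

## 1 Introduction

Community detection seeks groups of nodes that connect to the rest of a network in the same way. Its reference model is the stochastic block model of Holland et al. (1983). The degree-corrected version (DCSBM) of Karrer and Newman (2011) also gives every node its own level of activity. For a single network the theory is well developed. Zhao et al. (2012) proved consistency of the profile likelihood, and Arts (2026) extended its strong consistency to logarithmic degrees. Abbe and Sandon (2015) located the exact recovery threshold of general block models. Zhang and Zhou (2016) and Gao et al. (2018) found the minimax misclassification rates, which decay exponentially in the degree.

In a dynamic network each snapshot may be too sparse for these results, so snapshots are pooled. Pensky and Zhang (2019) and Lin and Lei (2024) use kernel weights in models without degree correction. Bhattacharyya and Chatterjee (2020) allow degree parameters that do not change in time. Agterberg et al. (2022) let them change freely, but embed each snapshot separately and need logarithmic degrees in every snapshot. Li, von Sachs and Pircalabelu (2024) treat sparse snapshots with time-varying degrees. They average the adjacency matrices over a window of bandwidth $h$ and maximize the DCSBM profile likelihood of the average. They obtain strong consistency when $h\to0$ and the accumulated degree grows faster than $\log n$.

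The condition $h\to0$ makes the degrees asymptotically constant inside the window. Yet in the two applications of Li et al. (2024), cross-validation selects $h=0.5$ and $h=0.47$, so a central window contains nearly all the data. Over such a window, nodes that are active at the same times accumulate more edges than nodes that are active at different times. In the smoothed network this synchrony looks like community structure. How much variation of the degrees can smoothing tolerate, and what can be recovered beyond that amount? We have not found this question in the literature.

The closest work concerns other ways of losing the signal. Summing snapshots can cancel assortative against disassortative layers (Lei and Lin, 2023), and unknown layer types create a computational gap (Lei et al., 2024). We show that time-varying degrees alone do comparable damage, even when labels and mixing preferences never change. Robust community detection treats monotone changes and corrupted nodes (Feige and Kilian, 2001; Liu and Moitra, 2022), or an additive geometric perturbation (Péché and Perchet, 2020). Smoothing instead multiplies all edge probabilities by an unknown Gram matrix of unbounded rank.

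Our contributions are the following. Firstly, for any fixed number of communities we give two closed-form thresholds that separate exponential, polynomial and constant minimax rates. Secondly, in the exponential phase we find the exact exponent and the sharp threshold for strong consistency, and attain both in polynomial time. This needs neither a shrinking bandwidth nor any smoothness, and it covers cases in which the smoothed profile likelihood is inconsistent. Lastly, we show that the polynomial phase has a statistical–computational gap, already for three communities of comparable size.

Section 2 sets up the model and the thresholds. Section 3 constructs the estimators, and Section 4 states the optimality results. Section 5 gives two examples and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Smoothed degree-corrected stochastic block models

### 2.1 Dynamic network framework

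Consider $n$ nodes, a fixed number $K\ge2$ of communities, and a window of $L$ snapshots indexed by $t=1,\dots,L$. With $T$ time points and bandwidth $h$, one has $L\approx2Th$. To isolate the effect of the degrees, we keep the labels $\boldsymbol c\in\{1,\dots,K\}^n$ constant in the window, and write $V_k=\{i:c_i=k\}$. The snapshots $\boldsymbol A^t$ are undirected and have no loops. Their edges are independent, with

$$
\mathbb P(A^t_{ij}=1)=\rho_n\theta_i^t\theta_j^tW^t_{c_ic_j}=\rho_n\varphi_i^t\varphi_j^t\,r^t_{c_ic_j}. \tag{1}
$$

The first form is that of Li et al. (2024). The second uses the unit-diagonal normalization found, for instance, in Agterberg et al. (2022):

$$
\varphi_i^t=\theta_i^t\sqrt{W^t_{c_ic_i}},\qquad r^t_{ab}=W^t_{ab}\Big/\sqrt{W^t_{aa}W^t_{bb}}.
$$

We call $\varphi_i=(\varphi_i^t)_t$ the *activity curve* of node $i$, and $r^t_{ab}$ the *affinity* of communities $a$ and $b$. Any positive curves arise in this way with $\theta^t$ averaging to one in each community, since the community averages can be moved into $W^t$.

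We observe only $X=\sum_t\boldsymbol A^t$, which is equivalent to the boxcar-smoothed network. Put

$$
p=\rho_nL,\qquad N=np,\qquad Y=X/p,\qquad \langle f,g\rangle=L^{-1}\sum_tf^tg^t,\qquad\|f\|^2=\langle f,f\rangle .
$$

**Assumption 1** (Sparsity). As $n\to\infty$, $n\rho_n=O(1)$ and $N\to\infty$.

**Assumption 2** (Affinities). For all $t$, $r^t=r$, where $r$ is a fixed symmetric matrix with positive entries, unit diagonal and no two identical rows.

**Assumption 3** (Activities). The curves are nonnegative, and for all $i,j,k$,

$$
1\le\|\varphi_i\|\le B,\qquad\Big\|\sum_{i\in V_k}\varphi_i\Big\|\ge\frac nK,\qquad\langle\varphi_i,\varphi_j\rangle\ge\gamma\|\varphi_i\|\|\varphi_j\|.
$$

Here $\gamma\in(0,1)$ and $B\ge2\max r_{ab}/(\gamma\min r_{ab})$ are fixed. In particular $|V_k|\ge\kappa n$, where $\kappa=1/(KB)$.

**Assumption 4** (Names of the communities). One of the following holds.

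(a) A pilot labelling is given. For each $k$, its class $k$ has at least $\kappa n$ nodes, and at least two thirds of them lie in $V_k$.

(b) Any two unequal entries of $r$ differ by a factor greater than $1/\gamma$.

Under Assumption 2, the edge probabilities at any single time with positive activities determine the communities. Any loss of identifiability is therefore caused by smoothing. The first two conditions of Assumption 3 fix the scale. Any network with comparable norms and communities of linear size meets them after rescaling $\rho_n$ and enlarging $B$. The third condition is the one of interest, and we call $\gamma$ the *coherence*. No smoothness is assumed, and nodes may be silent at some times.

Assumption 4 prevents approximate symmetries of $r$ from confusing whole communities. A pilot could come from the previous window. Corollary 1 dispenses with Assumptions 2 and 4 for assortative networks.

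Let $\iota(\hat{\boldsymbol c},\boldsymbol c)$ be the fraction of misclassified nodes, minimized over permutations of the labels. We study

$$
\mathcal R_n=\inf_{\hat{\boldsymbol c}}\ \sup\ \mathbb E\,\iota(\hat{\boldsymbol c},\boldsymbol c).
$$

The supremum is over all admissible labels and curves, and over pilots in case (a). An estimator may use $X$, the pilot if there is one, and $\rho_n,L,r,\gamma,B$.

### 2.2 Affinities of sets and two critical values

Let $M_{ij}=L^{-1}\sum_t\varphi_i^t\varphi_j^tr^t_{c_ic_j}$, so that $\mathbb EY=M$ off the diagonal. All entries of $M$ lie between two positive constants $M_-$ and $M_+$. For a matrix $H$ and sets of nodes $S,S'$, define

$$
H(S,S')=\sum_{i\in S,\,j\in S'}H_{ij},\qquad\operatorname{aff}_H(S,S')=\frac{H(S,S')}{\sqrt{H(S,S)H(S',S')}} .
$$

**Lemma 1** (What smoothing preserves). *For all nonempty $S\subset V_a$ and $S'\subset V_b$,*

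$$
\operatorname{aff}_M(S,S')\in J_{ab}:=[\gamma r_{ab},\,r_{ab}].
$$

*Proof.* Put $\varphi_S=\sum_{i\in S}\varphi_i$. Then $M(S,S)=\|\varphi_S\|^2$ and $M(S,S')=r_{ab}\langle\varphi_S,\varphi_{S'}\rangle$. The upper bound is the Cauchy–Schwarz inequality. For the lower bound,

$$
\langle\varphi_S,\varphi_{S'}\rangle\ge\gamma\sum_{i\in S}\|\varphi_i\|\sum_{j\in S'}\|\varphi_j\|\ge\gamma\|\varphi_S\|\|\varphi_{S'}\|.\qquad\square
$$

For a group $S$, the normalizer $M(S,S)$ can be estimated from the edges inside $S$. For a single node it cannot, so the affinities of a node are visible only up to an unknown factor. This leads to two critical values:

$$
\gamma_w=\max_{a\ne b}\min_k\min\Big\{\frac{r_{ak}}{r_{bk}},\frac{r_{bk}}{r_{ak}}\Big\},\qquad
\gamma_s=\max_{a\ne b}\min_{k,l}\Big(\frac{r_{ak}r_{bl}}{r_{al}r_{bk}}\Big)^{1/2}. \tag{2}
$$

They satisfy $\gamma_w\le\gamma_s<1$. The first compares the rows of $\log r$ in the supremum norm. The second compares the rows of $r$ in Hilbert's projective metric.

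Let $\mathcal M_a=\{wz:\ 1\le w\le B,\ z\in\prod_kJ_{ak}\}$. Using the Chernoff–Hellinger divergence of Abbe and Sandon (2015), define

$$
I=\min_{a\ne b}\ \min_{\mu\in\mathcal M_a,\,\mu'\in\mathcal M_b}\ \max_{0\le s\le1}\mathrm{CH}_s(\mu,\mu'),\qquad
\mathrm{CH}_s(\mu,\mu')=\sum_k\big(s\mu_k+(1-s)\mu_k'-\mu_k^s\mu_k'^{\,1-s}\big). \tag{3}
$$

Write $d(y\|\mu)=\sum_k\{y_k\log(y_k/\mu_k)-y_k+\mu_k\}$, and use the same notation for scalars. Expanding both sides shows that

$$
s\,d(y\|\mu)+(1-s)\,d(y\|\mu')=d(y\|\mu^s\mu'^{\,1-s})+\mathrm{CH}_s(\mu,\mu'). \tag{4}
$$

**Lemma 2** (Meaning of the critical values). *We have $\gamma>\gamma_w$ if and only if, for all $a\ne b$, some $k$ has $J_{ak}\cap J_{bk}=\emptyset$. We have $\gamma>\gamma_s$ if and only if $I>0$.*

*Proof.* The intervals $wJ_{ak}$ and $w'J_{bk}$ meet exactly when $wr_{ak}/(w'r_{bk})\in[\gamma,1/\gamma]$. Taking $w=w'$ gives the first claim. By compactness, $I=0$ exactly when two of the sets $\mathcal M_a$ meet. This means that a single factor $w/w'$ brings all ratios $r_{ak}/r_{bk}$ into $[\gamma,1/\gamma]$. Such a factor exists exactly when the smallest ratio is at least $\gamma^2$ times the largest. In that case the inverse geometric mean of these two ratios works, and it lies in $[1/B,B]$. □

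### 2.3 Profile-likelihood estimation

All our negative results use one family of rising and fading curves. Let $\beta=\arccos\gamma$, so that $\tan(\beta/2)<1$. Choose a smooth function $\xi$ of rescaled time, odd about the centre of the window, with $\|\xi\|=1$ and $\tan(\beta/2)\max|\xi|$ at most a constant smaller than 1. A normalized smooth approximation of the sign function works, because $L\to\infty$. Put

$$
\psi_\alpha=\cos\alpha+\xi\sin\alpha\quad(|\alpha|\le\beta/2),\qquad f=\psi_{-\beta/2},\qquad f'=\psi_{\beta/2}. \tag{5}
$$

These curves lie between positive constants, and $\langle\psi_\alpha,\psi_{\alpha'}\rangle=\cos(\alpha-\alpha')\ge\gamma$.

For a labelling $\boldsymbol e$ with classes $E_k$, let $O_{kl}=X(E_k,E_l)/L$ and $O_k=\sum_lO_{kl}$. The criterion of Li et al. (2024) is

$$
Q(\boldsymbol e)=\sum_{k,l}\Big(O_{kl}\log\frac{O_{kl}}{O_kO_l}-O_{kl}\Big).
$$

**Proposition 1** (Spurious communities). *Let $K=2$ and $0<r_{12}<\gamma<1$, and let Assumption 1 hold. Take communities of sizes $\lfloor\kappa_0n\rfloor$ and $n-\lfloor\kappa_0n\rfloor$. In each, give half of the nodes the curve $f$ and the rest $f'$. If $\kappa_0>0$ is a small enough constant, then with probability tending to one every maximizer of $Q$ has error greater than $\kappa_0$.*

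*Proof.* See Appendix A. □

At a fixed bandwidth, arbitrarily mild variation can thus make the profile likelihood worse than putting all nodes in one class. This does not contradict the theory of Li et al. (2024), in which $h\to0$. After rescaling, these networks lie in the phase $\gamma>\gamma_s$, where the method below has exponentially small error.

## 3 An affinity method to recover the communities

Fix $\varepsilon_0>0$ such that any two disjoint intervals among the $J_{ab}$ are more than $2\varepsilon_0$ apart. A number *fits* $J_{ab}$ if it lies within $\varepsilon_0$ of it. Two intervals fitted by the same number must intersect. An undefined affinity fits no interval. Like Abbe and Sandon (2015) and Gao et al. (2018), we first find a rough labelling and then refine it.

**Step 1: Initial labelling.** Approximate $Y$ by a matrix $H$ with a bounded number of blocks, as described in Appendix A. For a small constant $\delta'$, find a labelling $\boldsymbol e$ with the following properties:

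- every class $E_k$ has at least $\kappa n$ nodes;
- $\operatorname{aff}_H(S,S')$ fits $J_{ab}$ for all $S\subset E_a$ and $S'\subset E_b$ of size at least $\delta'n$;
- in case (a) of Assumption 4, $E_k$ contains at least two thirds of pilot class $k$.

**Proposition 2** (Initial labelling). *Let Assumptions 1–4 hold and $\gamma>\gamma_w$. For every $\delta>0$, Step 1 can be tuned to run in polynomial time and to misclassify at most $\delta n$ nodes with probability at least $1-e^{-nN/C}$, for a constant $C$. Errors are counted after a permutation of the labels that preserves the array $(J_{ab})$.*

**Step 2: Nodewise refinement.** Repeat the following update $\lfloor\log_2n\rfloor+1$ times, simultaneously for all nodes:

$$
y_{ik}(\boldsymbol e)=\frac{Y(\{i\},E_k)}{\sqrt{Y(E_k,E_k)}},\qquad
e_i\leftarrow\arg\min_a\ \min_{\mu\in\mathcal M_a}d\big(y_i(\boldsymbol e)\,\|\,\mu\big). \tag{6}
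$$

The denominator is the square root of the number of edges inside a class, where the profile likelihood would use its total degree. This choice makes Lemma 1 applicable.

**Proposition 3** (Nodewise refinement). *Let Assumptions 1–4 hold and $\gamma>\gamma_s$. For every $\varepsilon>0$, Steps 1 and 2 give a polynomial-time estimator whose risk is at most $\exp\{-(1-\varepsilon)NI/K\}$ for large $n$.*

When $\gamma\le\gamma_s$, single nodes cannot be classified reliably, so we test groups instead.

**Step 2′: Groupwise refinement.** Keep the classes $E_k$ of Step 1. Choose a matrix $H$ and an integer $m$. Call a labelling *valid* if, for every set $S$ of $m$ nodes with a common label $b$, the number $\operatorname{aff}_H(S,E_k)$ fits $J_{bk}$ for all $k$. Return a valid labelling.

**Proposition 4** (Groupwise refinement). *Let Assumptions 1–4 hold and $\gamma>\gamma_w$.*

*(i) With $H=Y$ and a suitable $m$, Steps 1 and 2′ have risk $O(\log N/N+1/n)$.*

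*(ii) Suppose $n^\alpha\le N\le n$ for a fixed $\alpha>0$. For every $\delta\in(0,1/2)$, a randomized polynomial-time version has risk $O(N^{-1/2+\delta})$.*

The three propositions are proved in Appendix A. If a search in one of the steps fails, the estimator returns an arbitrary labelling.

## 4 Optimal rates and consistency

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when this holds in both directions.

**Theorem 1** (Three phases). *Under Assumptions 1–4:*

*(i) if $\gamma>\gamma_s$, then $\mathcal R_n=\exp\{-(1+o(1))NI/K\}$;*

*(ii) if $\gamma_w<\gamma\le\gamma_s$, then $\dfrac1N+\dfrac1n\lesssim\mathcal R_n\lesssim\dfrac{\log N}N+\dfrac1n$;*

*(iii) if $\gamma\le\gamma_w$, then $\liminf\mathcal R_n>0$.*

*The lower bounds do not need Assumption 4, and they hold even if a pilot is given.*

Call an estimator *strongly consistent* if $\mathbb P(\iota(\hat{\boldsymbol c},\boldsymbol c)=0)\to1$ uniformly over the model.

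**Theorem 2** (Strong consistency). *Under Assumptions 1–4, a strongly consistent polynomial-time estimator exists if $\liminf NI/(K\log n)>1$. No strongly consistent estimator exists if $\limsup NI/(K\log n)<1$. In particular, none exists when $\gamma\le\gamma_s$, however fast $N$ grows.*

*Proof.* The positive statements of both theorems follow from Propositions 3 and 4 and the inequality $\mathbb P(\iota>0)\le n\,\mathbb E\iota$. The lower bounds are proved in Appendix B. □

**Remark 1.** The lower bounds use only the curves (5). For a fixed bandwidth they therefore hold for infinitely differentiable edge probabilities. The upper bounds do not use the condition $n\rho_n=O(1)$.

In the middle phase a node of one community can imitate a node of another. A group of imitators is exposed by its internal edges, but it must first be found. This is hard when, for some $a\ne b$,

$$
1\le\frac{r_{ab}\,r_{ak}}{r_{bk}}\le\gamma^{-2}\qquad\text{for all }k. \tag{7}
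$$

We use the planted clique hypothesis for all constant densities, as in Hajek et al. (2015). Fix any $q_0\in(0,1)$ and $\varepsilon\in(0,1/2)$. The hypothesis states that no randomized polynomial-time test distinguishes, with vanishing error probabilities, between $G(m,q_0)$ and the same graph with a clique planted on $\lfloor m^{1/2-\varepsilon}\rfloor$ random vertices.

**Theorem 3** (Computational gap). *Let Assumptions 1–4 and (7) hold, with $\gamma_w<\gamma\le\gamma_s$. Then*

$$
\mathcal R_n\asymp\frac{\log N}N+\frac1n .
$$

*Under the planted clique hypothesis, for every $\delta\in(0,1/2)$ there is a sequence $(\rho_n,L)$ with $N\asymp n^{1-\delta/3}$ along which no randomized polynomial-time estimator has maximal risk $O(N^{-1/2-\delta})$.*

*Proof.* See Appendix B. □

The exponent $1/2$ in Proposition 4(ii) is therefore optimal under the hypothesis. For assortative networks, the affinities may also be unknown and vary in time.

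**Corollary 1** (Unknown time-varying affinities). *Fix $0<r_0\le\bar r<1$. Let Assumptions 1 and 3 hold, with $B\ge2/(\gamma r_0)$. Suppose only that $r^t_{ab}\in[r_0,\bar r]$ for all $t$ and $a\ne b$. The affinities are unknown and no pilot is given. If $\gamma>\bar r$, the minimax risk is*

$$
\exp\Big\{-(1+o(1))\frac NK\big(\sqrt\gamma-\sqrt{\bar r}\big)^2\Big\},
$$

*and Proposition 3 and Theorem 2 hold with $I=(\sqrt\gamma-\sqrt{\bar r})^2$. If $\gamma\le\bar r$, the minimax risk is bounded away from zero.*

*Proof.* See Appendix B. □

**Remark 2.** For smooth activities bounded away from zero and $h\to0$, one may take $\gamma$ arbitrarily close to 1. The exponent then tends to the static one of Zhang and Zhou (2016). In the setting of Corollary 1, strong consistency holds in polynomial time once $N\ge(1+\varepsilon)K\log n/(1-\sqrt{\bar r})^2$. Li et al. (2024) require $N/\log n\to\infty$ and a global maximization over labellings.

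## 5 Examples

### 5.1 A critical fluctuation factor

Suppose that each activity curve varies by a factor of at most $R$ inside the window. The reverse Cauchy–Schwarz inequality of Pólya and Szegő (1925) then gives coherence $\gamma=2R/(1+R^2)$. By Corollary 1, assortative communities can be recovered at an exponential rate if

$$
R<R_*:=\frac{1+\sqrt{1-\bar r^2}}{\bar r}.
$$

Conversely, take $\gamma=\bar r$ in (5), so that $\tan(\beta/2)=(R_*-1)/(R_*+1)$. As $\max|\xi|$ approaches 1, the largest fluctuation factor of these curves approaches $R_*$. Hence no estimator is uniformly consistent for any $R>R_*$. In the simulation design of Section 5 of Li et al. (2024), the affinities are at most $2/3$, which gives $R_*\approx2.62$.

### 5.2 Three communities and three phases

Let

$$
r=\begin{pmatrix}1&1&0.3\\1&1&0.1\\0.3&0.1&1\end{pmatrix}.
$$

The first two communities mix freely and differ in their ties to the third. Here $\gamma_w=1/3$ and $\gamma_s=1/\sqrt3$. Assumption 4(b) holds for every $\gamma>1/3$, so no pilot is needed. Condition (7) holds with $(a,b)=(1,2)$ for every $\gamma\le1/\sqrt3$. For $n^\alpha\le N\le n$, the results are as follows.

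| Coherence | Minimax risk | Polynomial time | Strong consistency |
|---|---|---|---|
| $\gamma>1/\sqrt3$ | $e^{-(1+o(1))NI/3}$ | same exponent | possible |
| $1/3<\gamma\le1/\sqrt3$ | $\asymp\log N/N$ | $N^{-1/2+\delta}$, optimal in the sense of Theorem 3 | impossible |
| $\gamma\le1/3$ | $\asymp1$ | $\asymp1$ | impossible |

## 6 Conclusion and discussion

Smoothing does not require the degrees to be nearly constant in the window. It requires the activity curves to be coherent enough, and (2) says exactly how coherent. Strong consistency is lost at $\gamma_s$ and weak consistency at $\gamma_w$. The two values coincide for two communities and can differ from three communities onward.

Several questions remain. When (7) fails, the bounds of Theorem 1(ii) differ by a logarithm. Outside the assortative case we assume that $r$ is known, and without Assumption 4 approximate symmetries of $r$ may move the thresholds. Finally, our initial step and groupwise refinement have running times of high polynomial degree. They establish what is attainable, and practical versions remain to be developed and tested.

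## Appendix

Throughout, $n$ is large. The letter $C$ denotes a positive constant that may change from line to line and may depend on the model constants and tuning constants. All bounds are uniform over labels and curves.

## A Proofs of results in Sections 2 and 3

Write $\bar H(S,S')=H(S,S')/(|S||S'|)$. An affinity is the function $u/\sqrt{vv'}$ of three such averages. This function is Lipschitz on a neighbourhood of $[M_-,M_+]^3$, so it suffices to control averages.

The count $X(S,S')$ is a sum of independent Bernoulli variables with weights at most 2, and its variance is at most $2M_+p|S||S'|$. The missing diagonal changes its normalized mean by at most $B^2/|S'|$. For fixed $\zeta\in(0,1)$ and $|S'|\ge2B^2/\zeta$, Bernstein's inequality therefore gives

$$
\mathbb P\big(|\bar Y(S,S')-\bar M(S,S')|>\zeta\big)\le2e^{-p|S||S'|/C}. \tag{A.1}
$$

Let $\|H\|_\square=\max_{x,y\in\{\pm1\}^n}x^\top Hy$, which dominates every $|H(S,S')|$. As in Guédon and Vershynin (2016), Bernstein's inequality and a union bound over $4^n$ sign patterns give

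$$
\mathbb P(\mathcal E_\zeta)\ge1-e^{-nN/C},\qquad\mathcal E_\zeta=\{\|Y-M\|_\square\le\zeta n^2\}. \tag{A.2}
$$

**Proof of Proposition 1.** Let $O=\sum_{k,l}O_{kl}$, which does not depend on $\boldsymbol e$. Then $Q(\boldsymbol e)=O\,\{\mathrm{MI}(\boldsymbol e)-\log O-1\}$, where $\mathrm{MI}(\boldsymbol e)$ is the mutual information of the table $(O_{kl}/O)$. By (A.2) and uniform continuity, replacing $Y$ by $M$ changes $\mathrm{MI}$ by $o_P(1)$, uniformly in $\boldsymbol e$.

The labelling that separates the curve $f$ from the curve $f'$ has a limiting table proportional to $\left(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right)$. Its mutual information $i_0$ is positive and does not depend on $\kappa_0$.

A labelling with error at most $\kappa_0$ has a class of at most $2\kappa_0n$ nodes. The entries of $M$ lie in $[\gamma r_{12},1]$, so this class has marginal probability at most $2\kappa_0/(\gamma r_{12})$. Mutual information is at most the marginal entropy, which is below $i_0/2$ for small $\kappa_0$. Such a labelling is therefore not a maximizer, with probability tending to one. □

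**Proof of Proposition 2.** Put $\delta'=\min\{\delta/K^2,\kappa/(3K)\}$ and work on $\mathcal E_\zeta$.

*Step 1: the block approximation.* We use the weak regularity iteration of Frieze and Kannan (1999). Alon and Naor (2006) give a deterministic polynomial-time algorithm which, for any matrix $G$, finds sign vectors with $x^\top Gy\ge a_0\|G\|_\square$. Here $a_0>0$ is an absolute constant.

Start from $H=0$ and apply this algorithm to $Y-H$. If $x^\top(Y-H)y\ge2\zeta n^2$, replace $H$ by $H+\zeta xy^\top$ and repeat. At such a step $x^\top(M-H)y\ge\zeta n^2$, so $\|M-H\|_F^2$ falls by at least $\zeta^2n^2$. There are thus at most $M_+^2/\zeta^2$ steps, and we abort if this number is exceeded. At the end,

$$
\|H-M\|_\square\le(1+2/a_0)\zeta n^2 .
$$

For small $\zeta$, it follows that $|\operatorname{aff}_H-\operatorname{aff}_M|\le\varepsilon_0$ on all pairs of sets of size at least $\delta'n$. By Lemma 1, the true labelling has all three required properties.

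The sign vectors and the pilot partition the nodes into a bounded number of atoms. The required properties depend only on how many nodes each class, and each of $S,S'$, takes from each atom. Enumerating these counts takes polynomial time.

*Step 2: accuracy.* Let $\boldsymbol e$ be the output, and put

$$
\mathcal C=\{(a,a'):|V_a\cap E_{a'}|\ge\delta'n\}.
$$

Every label occurs in $\mathcal C$ as a first coordinate and as a second coordinate. If $(a,a')$ and $(b,b')$ lie in $\mathcal C$, then $\operatorname{aff}_H(V_a\cap E_{a'},V_b\cap E_{b'})$ fits both $J_{ab}$ and $J_{a'b'}$. Hence

$$
J_{ab}\cap J_{a'b'}\ne\emptyset. \tag{A.3}
$$

In case (a), $|V_k\cap E_k|\ge\kappa n/3$, so $(k,k)\in\mathcal C$ for all $k$. For any $(a,a')\in\mathcal C$, (A.3) then gives $J_{ak}\cap J_{a'k}\neq\emptyset$ for all $k$. Lemma 2 forces $a=a'$.

In case (b), (A.3) gives $r_{ab}=r_{a'b'}$. Suppose $(a,a')$ and $(b,a')$ lie in $\mathcal C$. For each $k$ choose $(k,k')\in\mathcal C$. Then $r_{ak}=r_{a'k'}=r_{bk}$, so $a=b$ by Assumption 2. Thus $\mathcal C$ is the graph of a permutation preserving $r$.

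In both cases the cells outside $\mathcal C$ contain at most $K^2\delta'n\le\delta n$ nodes. □

The events used below are invariant under permutations that preserve $(J_{ab})$. We therefore take the permutation of Proposition 2 to be the identity.

**Proof of Proposition 3.** It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$.

*Step 1: regular nodes.* Let $\Gamma_k=M(V_k,V_k)^{1/2}\in[n/K,Bn]$, and put

$$
y_{ik}=Y(\{i\},V_k)/\Gamma_k,\qquad\mu_{ik}=M(\{i\},V_k)/\Gamma_k=\|\varphi_i\|\operatorname{aff}_M(\{i\},V_k).
$$

By Lemma 1, $\mu_i\in\mathcal M_{c_i}$. Moreover $\tilde\mu_i:=\mathbb Ey_i=\mu_i+O(1/n)$. Call $i$ *regular* if $d(y_i\|\tilde\mu_i)<(1-2\varepsilon)I$.

For a sum $Z$ of independent Bernoulli variables, the two Chernoff bounds give $\mathbb P(d(Z\|\mathbb EZ)\ge z)\le2e^{-z}$. Integrating, $\mathbb Ee^{(1-\varepsilon)d(Z\|\mathbb EZ)}\le2/\varepsilon$. Apply this to the $K$ independent counts $p\Gamma_ky_{ik}$. Since $d$ is homogeneous and $p\Gamma_k\ge N/K$, Markov's inequality gives

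$$
\mathbb P(i\text{ is not regular})\le(2/\varepsilon)^Ke^{-(1-3\varepsilon)NI/K}. \tag{A.4}
$$

The vectors $y_i$ of regular nodes lie in a fixed bounded set. By uniform continuity there is $\eta_0>0$ such that, for regular $i$, every $y\ge0$ with $\|y-y_i\|_\infty\le\eta_0$ satisfies $d(y\|\mu_i)<I$. By (3) and (4), such a $y$ has $d(y\|\mu')\ge I$ for all $\mu'\in\mathcal M_b$ with $b\ne c_i$. Rule (6) therefore assigns it the label $c_i$.

Let $F$ be the set of errors of a labelling $\boldsymbol e$, with $|F|\le\delta n$. On $\mathcal E_\zeta$,

$$
|Y(E_k,E_k)-\Gamma_k^2|\le(\zeta+2M_+\delta)n^2,\qquad|Y(\{i\},E_k)-Y(\{i\},V_k)|\le X(\{i\},F)/p .
$$

Hence there is $\eta>0$ such that, for all small enough $\delta$ and $\zeta$, rule (6) is correct at every regular node with $X(\{i\},F)\le\eta N$.

*Step 2: small sets span few edges.* Let $\mathcal F$ be the event that $X(U,U)\le\eta N|U|/3$ for all $U$ with $|U|\le2\delta n$. For $|U|=u$, the count $Z=X(U,U)/2$ has mean at most $M_+pu^2/2$. Use the bound $\mathbb P(Z\ge z)\le(e\,\mathbb EZ/z)^z$ and put $C_1=3eM_+/\eta$. Then

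$$
\mathbb P(\mathcal F^c)\le\sum_{1\le u\le2\delta n}\Big[\frac{en}u\Big(\frac{C_1u}n\Big)^{\eta N/6}\Big]^u\le\sum_{u\ge1}\big[eC_1(2C_1\delta)^{\eta N/6-1}\big]^u\le e^{-NI},
$$

provided $\delta$ is a small enough constant.

*Step 3: contraction.* We argue in the spirit of Yun and Proutiere (2016). On $\mathcal F$, at most $|F|/2$ nodes have $X(\{i\},F)>\eta N$. Otherwise choose a set $F'$ of $\lceil|F|/2\rceil$ such nodes, and let $U=F\cup F'$. Then $|U|\le2\delta n$ and

$$
X(U,U)>\eta N|F'|\ge\eta N|U|/3,
$$

which contradicts $\mathcal F$.

Let $n_0$ be the number of nodes that are not regular. One update leaves at most $n_0+|F|/2$ errors. If $n_0\le\delta n/2$, the number of errors stays at most $\delta n$, and after the last update it is at most $2n_0$. Bounding $\mathbb P(n_0>\delta n/2)$ by Markov's inequality, we obtain

$$
\mathbb E\,\iota\le(2+2/\delta)\,\mathbb En_0/n+e^{-NI}+2e^{-nN/C}.
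$$

The claim follows from (A.4). □

**Lemma A.1** (Valid labellings). *Let $\gamma>\gamma_w$, and suppose that the true labelling is valid on a set $U$. Then every valid labelling of $U$ has at most $K^2m$ errors. For fixed $m$, a valid labelling of $U$ can be found in polynomial time.*

*Proof.* Suppose a set $S$ of $m$ nodes of $V_a$ receives the label $b\ne a$. Then $\operatorname{aff}_H(S,E_k)$ fits both $J_{ak}$ and $J_{bk}$ for every $k$, contrary to Lemma 2.

For the algorithm, add the nodes of $U$ one at a time. A valid labelling of the first $j$ nodes, extended arbitrarily to the next node, is within Hamming distance $K^2m+1$ of the truth. The truth is valid on these $j+1$ nodes, so a search of this Hamming ball finds a valid labelling. The ball has polynomial size, and validity can be checked in polynomial time. □

This algorithm is an instance of iterative compression (Reed et al., 2004). A related argument is used for sparse–dense partitions by Feder et al. (2003).

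**Proof of Proposition 4.** Let Step 1 have at most $\delta_1n$ errors. Replacing $V_k$ by $E_k$ changes $\bar M(S,V_k)$ and $\bar M(V_k,V_k)$ by at most a model constant times $\delta_1$. By Lemma 1, for small constants $\delta_1$ and $\zeta$, the truth is valid on $U$ as soon as

$$
|\bar H-\bar M|\le2\zeta\ \text{ at }(S,S),\ (S,E_k)\text{ and }(E_k,E_k),\quad\text{for all }k\text{ and all }S\subset U\text{ with }|S|=m. \tag{A.5}
$$

*(i)* Take $H=Y$, let $U$ be the set of all nodes, and let $m=\lceil C_2(1+\log N/p)\rceil$. There are at most $(en/m)^m\le N^m$ sets $S$. There are at most $2^n$ candidates for $E_k$, each of size at least $\kappa n$. By (A.1) and (A.2), condition (A.5) fails with probability at most

$$
2N^me^{-m^2p/C}+2^{n+1}N^me^{-\kappa mN/C}+e^{-nN/C},
$$

where $C$ does not depend on $C_2$. We have $mp\ge C_2\log N$ and $mN\ge C_2n\log N$, so this probability is $O(1/N)$ for large $C_2$. Lemma A.1 bounds the risk by $K^2m/n+O(1/N)$, as required.

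*(ii)* We first denoise $Y$. The matrix Bernstein inequality (Tropp, 2012) concerns independent centred symmetric $n\times n$ matrices $Z_j$ with $\|Z_j\|_{\rm op}\le1$ and $\|\sum\mathbb EZ_j^2\|_{\rm op}\le v$. It states that

$$
\mathbb P\Big(\Big\|\sum Z_j\Big\|_{\rm op}\ge x\Big)\le2ne^{-x^2/(2v+2x/3)}.
$$

Apply it to the individual edges of all snapshots, with $v=M_+N$. With probability at least $1-1/n$,

$$
\|Y-M\|_{\rm op}\le\Delta:=Cn\sqrt{\log n/N}.
$$

Let $\|H\|_{\rm fac}$ be the minimum, over factorizations $H=PQ^\top$, of the largest row norm of $P$ times that of $Q$. This is the max-norm, which is semidefinite representable (Srebro and Shraibman, 2005). It bounds every entry. Every $u\times u$ submatrix has nuclear norm at most $u\|H\|_{\rm fac}$, since $\|PQ^\top\|_*\le\|P\|_F\|Q\|_F$.

The entry $M_{ij}$ is the inner product of $\mathbf 1_{c_i}\otimes\varphi_i$ and $(r\mathbf 1_{c_j})\otimes\varphi_j$, where $\mathbf 1_a$ is a coordinate vector. Hence $\|M\|_{\rm fac}\le\Lambda-1$ for a known constant $\Lambda$. By semidefinite programming, find a symmetric $H$ with

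$$
\|H\|_{\rm fac}\le\Lambda,\qquad\|H-Y\|_{\rm op}\le2\Delta .
$$

The matrix $M$ is strictly feasible. The error $G=H-M$ has $\|G\|_{\rm op}\le3\Delta$ and $\|G\|_{\rm fac}\le2\Lambda$. For every set $U$, therefore,

$$
\sum_{i,j\in U}G_{ij}^2\le\|G_{UU}\|_{\rm op}\|G_{UU}\|_*\le6\Delta\Lambda|U|.
$$

Call a pair of nodes *bad* if $|G_{ij}|>\zeta$. Every nonempty $U$ contains a node that lies in at most $D:=6\Delta\Lambda/\zeta^2$ bad pairs inside $U$. Removing such nodes in turn orients the bad pairs so that all out-degrees are at most $D$.

Call a node $i$ *bad* if $|\bar G(\{i\},E_k)|>\zeta$ for some $k$. Since $\sum_iG(\{i\},E_k)^2\le9\Delta^2|E_k|$, there are at most $9K\Delta^2/(\zeta^2\kappa n)\le D$ bad nodes. Also $|\bar G(E_k,E_k)|\le3\Delta/(\kappa n)\to0$.

Now assign the nodes independently and uniformly to $q=\lceil Dn^{\alpha\delta/2}\rceil$ batches. Note that $q\le n$. Let $j_0=\lceil4/(\alpha\delta)\rceil$. Except with probability $(n+q)(D/q)^{j_0}\le2/n$, no node has $j_0$ out-neighbours in its own batch, and no batch contains $j_0$ bad nodes. Every set $S$ of $m$ nodes in one batch then satisfies

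$$
|\bar G(S,S)|\le\zeta+\frac{2\Lambda(2j_0+1)}m,\qquad|\bar G(S,E_k)|\le\zeta+\frac{2\Lambda j_0}m .
$$

Thus (A.5) holds in every batch for a large constant $m$. Apply Lemma A.1 to each batch separately. The total number of errors is at most $K^2mq=O(nN^{-1/2+\delta})$. □

## B Proofs of results in Section 4

For two laws on a countable set, write $\omega(P,P')=\sum\min(P,P')$ for their overlap.

**Lemma B.1** (Equal means). *Consider two vectors, each with $q$ independent coordinates, and with the same means. Suppose every coordinate is a sum of independent Bernoulli variables with parameters at most $C\rho_n$. Each vector is within $O(\rho_n\sqrt q)$ in total variation of the Poisson vector with those means. Under Assumption 1, their overlap tends to 1 if $q\le n$, and is bounded away from zero if $q\le n^2$.*

*Proof.* Take a Bernoulli sum with parameters $\tau_t$ and mean $\lambda$. Kontoyiannis et al. (2005) show that its Kullback–Leibler divergence from the Poisson law of mean $\lambda$ is at most $\lambda^{-1}\sum_t\tau_t^3/(1-\tau_t)$. Here this is $O(\rho_n^2)$. Additivity and Pinsker's inequality give the first claim and the case $q\le n$.

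The squared Hellinger distance is at most the divergence. By the triangle inequality, corresponding coordinates of the two vectors are at squared Hellinger distance $O(\rho_n^2)$. For $q\le n^2$ this gives $\sum\sqrt{PP'}\ge(1-C\rho_n^2)^{n^2}$, which is bounded away from zero. Finally, $\omega\ge\frac12(\sum\sqrt{PP'})^2$. □

**The least favourable networks.** Fix $a\ne b$ and $w,w'\in[1,B]$. As $\alpha$ runs through its range in (5), the ratio $\langle f',\psi_\alpha\rangle/\langle f,\psi_\alpha\rangle$ increases from $\gamma$ to $1/\gamma$. Let $g_k$ be the curve $\psi_\alpha$ for which this ratio is closest to $wr_{ak}/(w'r_{bk})$. Put

$$
\mu_k=wr_{ak}\langle f,g_k\rangle,\qquad\mu_k'=w'r_{bk}\langle f',g_k\rangle. \tag{B.1}
$$

If $wJ_{ak}$ and $w'J_{bk}$ meet, then $\mu_k=\mu'_k$. Otherwise $\mu_k$ and $\mu_k'$ are the nearest endpoints of these intervals. Each summand of $\mathrm{CH}_s$ vanishes on the diagonal and is nondecreasing as either argument moves away from the other. Hence (B.1) minimizes $\mathrm{CH}_s$ over the two boxes, for every $s$.

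Fix a set $U$ of $m\le n/(4K)$ nodes. Split the other nodes as evenly as possible into *cores* $Z_1,\dots,Z_K$, so that $|Z_k|\ge n/(2K)\ge2m$. Nodes of $Z_k$ have label $k$ and curve $vg_k$, where

$$
v=\frac n{K\lfloor(n-m)/K\rfloor}\in[1,2].
$$

Each node $i\in U$ has a type $z_i\in\{0,1\}$. Type 0 has label $a$ and curve $wf$. Type 1 has label $b$ and curve $w'f'$. For $j\in Z_k$, the mean of $X_{ij}$ is $pv\mu_k$ or $pv\mu'_k$ accordingly.

Assumption 3 holds for every $\boldsymbol z$, and all edge probabilities are of order $\rho_n$. The labelling equal to $k$ on $Z_k$ and to $a$ on $U$ is an admissible pilot for every $\boldsymbol z$, so supplying it reveals nothing.

Any estimator $\hat{\boldsymbol c}$ gives an estimator $\hat{\boldsymbol z}$ with at most $n\iota(\hat{\boldsymbol c},\boldsymbol c)$ errors. To obtain it, permute the labels to agree best with the cores, and declare type 1 where the label is $b$. The claim is trivial if $n\iota\ge m$. If $n\iota<m$, the optimal permutation makes fewer than $m$ errors on the cores and every other permutation makes more than $m$, so the optimal one is selected.

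**Lemma B.2** (Reduction to one node). *Take $m=\lceil n/N\rceil$ and independent uniform types. Let $P_0$ and $P_1$ be the laws of the counts between one node of $U$ and the cores under the two types, and put $\omega=\omega(P_0,P_1)$. Every estimator satisfies*

$$
\mathbb E\,\iota\ge\frac{m\omega}{Cn},\qquad\mathbb P(\iota>0)\ge\frac{1-(1-\omega/2)^m}C .
$$

*Proof.* Since $(m-1)p\le1$, a node of $U$ has no edge inside $U$ with probability at least a constant $b_0>0$, whatever the types. Given the other types, the two laws of its whole row therefore have overlap at least $b_0\omega$. Its type is misestimated with probability at least $b_0\omega/2$, which gives the first bound.

Let $x_i$ be the counts between $i$ and the cores. Call $i$ *ambiguous* if $P_{1-z_i}(x_i)\ge P_{z_i}(x_i)$. These events are independent, and each has probability at least $\omega/2$. With probability at least $b_0\{1-(1-\omega/2)^m\}$, there is an ambiguous node and the first such node has no edge inside $U$. Flipping its type then multiplies the likelihood by at least $b_0$. The posterior probability of the true $\boldsymbol z$ is then at most $\vartheta=1/(1+b_0)$.

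Let $\mathcal G$ be the event that the true $\boldsymbol z$ has posterior probability at most $\vartheta$, and let $\pi_*$ be the largest posterior probability. If $\pi_*\le\vartheta$, then $1-\pi_*\ge1-\vartheta$. Otherwise $1-\pi_*\ge\mathbb P(\mathcal G\mid X)$. Hence every estimator fails with probability at least $\mathbb E(1-\pi_*)\ge(1-\vartheta)\mathbb P(\mathcal G)$. □

**Proof of the lower bounds in Theorems 1 and 2.**

*Step 1: $\gamma>\gamma_s$.* Take $a,b,w,w'$ from a minimizer in (3), so that (B.1) satisfies $\max_s\mathrm{CH}_s(\mu,\mu')=I$. Take $m$ as in Lemma B.2, so that $v\to1$. By the intermediate value theorem, some $\nu=\mu^s\mu'^{\,1-s}$ has $d(\nu\|\mu)=d(\nu\|\mu')$. By (4), this common value is at most $I$.

Consider the individual edges, over all snapshots, between one node of $U$ and the cores. Obtain a law $Q_0$ from their law under type 0 by multiplying each probability towards $Z_k$ by $\nu_k/\mu_k$. Obtain $Q_1$ from type 1 in the same way, using $\nu_k/\mu'_k$. Under both laws the summed counts have means $pv\nu_k$. By Lemma B.1, the two laws of these counts are $o(1)$ apart in total variation.

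Let $\mathcal A=\{P_1\ge P_0\}$, an event determined by the summed counts. Then $\omega=P_0(\mathcal A)+P_1(\mathcal A^c)$, and either $Q_0(\mathcal A)\ge1/3$ or $Q_1(\mathcal A^c)\ge1/3$. Suppose the former, since the other case is identical. Under $Q_0$, the log-likelihood ratio of the individual edges against type 0 has mean

$$
\sum_k|Z_k|\,pv\,d(\nu_k\|\mu_k)+O(\rho_nN)\le NI/K+o(N)
$$

and variance $O(N)$. By Chebyshev's inequality it is at most $NI/K+o(N)$ with $Q_0$-probability at least $5/6$. Consequently

$$
\omega\ge P_0(\mathcal A)\ge\tfrac16e^{-NI/K-o(N)}.
$$

Since $m/n\ge1/N$, Lemma B.2 gives the lower bound of Theorem 1(i). If $\limsup NI/(K\log n)<1$, then $m\omega\to\infty$, and the same lemma excludes strong consistency.

*Step 2: $\gamma\le\gamma_s$.* Now $I=0$, so the same choice gives $\mu=\mu'$. Lemma B.1 gives $\omega\to1$. Lemma B.2 then yields $\mathcal R_n\gtrsim m/n\ge\max(1/N,1/n)$, and it excludes strong consistency for every $N$.

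*Step 3: $\gamma\le\gamma_w$.* By Lemma 2 we can choose $a\ne b$ such that $\mu=\mu'$ with $w=w'=1$. Take $m=\lfloor n/(4K)\rfloor$, and compare the network in which all of $U$ has type 0 with the one in which all of $U$ has type 1. Pairs inside $U$ have mean $p$ in both, so all means of $X$ agree. By Lemma B.1, the two laws have overlap bounded away from zero. Every $\hat{\boldsymbol z}$ makes at least $m/2$ errors against one of the two type vectors, so $\liminf\mathcal R_n>0$. □

**Proof of Theorem 3.** Condition (7) with $k=b$ gives $1\le r_{ab}\le1/\gamma$. Take

$$
w=1,\qquad w'=\frac1{\gamma r_{ab}}\in[1,B],\qquad m=\Big\lfloor\frac n{4K}\Big\rfloor .
$$

By (7), $wr_{ak}/(w'r_{bk})\in[\gamma,1/\gamma]$ for every $k$, so $\mu=\mu'$. A pair of type-0 nodes has mean $p$, and a mixed pair has mean $pw'r_{ab}\gamma=p$. A pair of type-1 nodes has mean $pw'^2$. The types therefore affect the means only on pairs of type-1 nodes.

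*Step 1: the statistical rate.* Give each node of $U$ type 1 independently with probability $\pi=b_1\log N/N$, where $b_1$ is a small constant. Fix $i\in U$ and reveal all other types. With probability at least $1/2$, at most $2\pi m$ of them equal 1. We work on this event.

Split row $i$ into the counts towards type-1 nodes, with laws $P_0'$ and $P_1'$, and the remaining counts. The latter have overlap at least $1/2$ by Lemma B.1. Bounding by the divergence of the individual edges gives

$$
\mathrm{KL}(P_1'\|P_0')\le C\pi mp\le Cb_1\log N,
$$

where $C$ does not depend on $b_1$. Under $P_1'$, the positive part of $\log(P_1'/P_0')$ has mean at most $\mathrm{KL}(P_1'\|P_0')+1$. By Markov's inequality, the Bayes error for $z_i$ is at least

$$
\frac12\sum\min\{\pi P_1',(1-\pi)P_0'\}\ge\frac\pi2\Big(1-\frac{Cb_1\log N+1}{\log\{(1-\pi)/\pi\}}\Big)\ge\frac\pi4
$$

for small $b_1$. Thus $\mathcal R_n\gtrsim\log N/N$. Theorem 1(ii) supplies the term $1/n$ and the upper bound.

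*Step 2: the reduction.* We use an entrywise change of distribution, as in Hajek et al. (2015) and Brennan et al. (2018). Put $\varepsilon=\delta/3$, $\rho_n=n^{-2}$ and $L=\lceil n^{2-\varepsilon}\rceil$. Then $p\sim n^{-\varepsilon}$ and $N\sim n^{1-\varepsilon}$. By Lemma B.1, the whole matrix $X$ is within $o(1)$ in total variation of a matrix with independent Poisson entries above the diagonal.

Let $k_0=\lceil3/\varepsilon\rceil$. Let $\Pi_0$ and $\Pi_1$ be the Poisson laws with means $p$ and $pw'^2$, conditioned to be at most $k_0$. The conditioning costs $O(n^{-3})$ per entry in total variation. With the constant $q_0=1/(2w'^{2k_0})$, we have $q_0\Pi_1\le\Pi_0$ for large $n$.

Given a graph on $m$ vertices, set $n=4Km$ and identify its vertices with $U$. Replace each edge by a draw from $\Pi_1$, and each non-edge by a draw from $(\Pi_0-q_0\Pi_1)/(1-q_0)$. Draw all remaining entries of $X$ from their Poisson laws, which do not depend on the types. A Bernoulli$(q_0)$ entry is thereby mapped to $\Pi_0$. If the input has a planted clique of size $\ell=\lfloor m^{1/2-\varepsilon}\rfloor$, the output is within $o(1)$ of our model, with the clique as the set of type-1 nodes.

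Suppose a polynomial-time estimator has maximal risk $O(N^{-1/2-\delta})$. Since $(1-\varepsilon)(1/2+\delta)>1/2+\varepsilon$, its expected number of errors is $o(\ell)$. With probability tending to one, $\hat S=\{i:\hat z_i=1\}$ then differs from the clique in $o(\ell)$ vertices. In particular, $\hat S$ has at least $\ell/2$ vertices and edge density at least $(1+q_0)/2$ in the input graph.

In $G(m,q_0)$, such a set exists with probability at most $\sum_{u\ge\ell/2}m^ue^{-u^2/C}\to0$. Checking these two properties of $\hat S$ is therefore a test that contradicts the planted clique hypothesis. □

**Proof of Corollary 1.** The curves are nonnegative, so the proof of Lemma 1 goes through with

$$
J_{aa}=[\gamma,1],\qquad J_{ab}=[\gamma r_0,\bar r]\quad(a\ne b).
$$

Let $\gamma>\bar r$, and run Steps 1 and 2 with these intervals. In (A.3), we now have $a=b$ if and only if $a'=b'$. Thus $\mathcal C$ is the graph of a permutation, and every permutation preserves $(J_{ab})$. The proofs of Propositions 2 and 3 use nothing else about the affinities, apart from the bounds $M_\pm$.

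It remains to compute (3). For $\mu\in\mathcal M_a$ and $\mu'\in\mathcal M_b$ with scales $w,w'\ge1$, put

$$
u=\sqrt{\mu_a}-\sqrt{\mu'_a},\qquad u'=\sqrt{\mu_b'}-\sqrt{\mu_b}.
$$

Then $u+u'\ge(\sqrt w+\sqrt{w'})(\sqrt\gamma-\sqrt{\bar r})\ge2(\sqrt\gamma-\sqrt{\bar r})$. Hence

$$
\mathrm{CH}_{1/2}(\mu,\mu')\ge\tfrac12(u^2+u'^2)\ge(\sqrt\gamma-\sqrt{\bar r})^2 .
$$

For the lower bounds, restrict to the submodel $r^t_{ab}=\bar r$ for $a\ne b$, in which $\gamma_w=\gamma_s=\bar r$. Take $\mu_a=\mu'_b=\gamma$ and all other coordinates equal to $\bar r$. Then $\mathrm{CH}_s$ is concave in $s$ and symmetric about $1/2$, so its maximum is $(\sqrt\gamma-\sqrt{\bar r})^2$. The lower bounds of Theorems 1 and 2 for this submodel complete the proof, including the case $\gamma\le\bar r$. □
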